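# The Sample Size for Class-Specific Hubs in Multiple Well-Conditioned Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint network methods assume that samples from related classes help to find the hubs of a given class. We determine how much they can help. We consider a fixed number of Gaussian networks on $p$ nodes, with eigenvalues in a fixed interval and no sparsity assumption. The networks may differ arbitrarily at a bounded number of unknown nodes, and by a fixed rank $\rho$ elsewhere. A fixed gap separates the weighted degrees of hubs from those of other nodes. The gap and the interval define an integer $L\ge2$. Suppose that the target class has $n$ of the $N\le p^{1-\gamma}$ samples, where $\gamma>0$, and put

$$m=\min(L,2\rho+2),\qquad \mathcal I=n^mN^{L-m}/p^{L-1}.$$

Consistent recovery of the target hubs requires $\mathcal I\to\infty$, and a polynomial-time algorithm achieves it when $\mathcal I\ge C\log p$. If $L\ge3$ and $N\ge n\log p$, the condition $\mathcal I\to\infty$ is necessary and sufficient. The lower bound comes from an exact asymptotic formula for the distance between two multi-class Gaussian mixtures. The threshold also holds for compositional data, under a condition on the row sums of the precision matrices.

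## Author summary

A small disease cohort is often analyzed together with a large control cohort in order to find hubs specific to the disease. For well-conditioned Gaussian networks with a shared background, we give the exchange rate between the two kinds of samples. The information about a hub is a product of $L$ sample sizes. Two factors must come from the disease cohort, and the controls can supply the others. Each additional rank by which the backgrounds may differ, for example through an unmeasured hub, moves two more factors to the disease cohort until none are left.

## Introduction

Xu, Jiang and Jiang [1] proposed the extended joint hub graphical lasso (EDOHA) to separate common hubs from class-specific hubs when features far outnumber samples. Their model builds on the hub graphical lasso [2] and on earlier joint estimators [3–5], and their simulations favor joint analysis. Their work leaves open how many samples are needed to tell in which classes a node is a hub, and how many of those samples can come from other classes.

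Several lines of work bear on this question. Sánchez Gómez et al. [6] detect hubs in one network without sparsity, assuming a diverging hub separation and a covariance estimate that is accurate in spectral norm. A related method recovers hubs common to all classes [7]. Transfer learning for graphical models [8, 9] quantifies the value of auxiliary samples for sparse networks.

The closest results concern one dense population. Following Verzelen and Gassiat [10], Kong and Valiant [11] used moment estimates and polynomial approximation to estimate explained variance to fixed accuracy from $p^{1-c}$ samples, and gave a lower bound of the same form. They also noted that order $\sqrt p$ labeled samples suffice when order $p$ unlabeled samples are available. Lu [12] found the minimax rate for a regression coefficient when $p/n$ is of constant order, using spiked alternatives for the lower bound.

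We treat several unequal populations, each too small for its covariance to be estimated. Theorem 1 gives the sample size for class-specific hubs. Its lower bound follows from Theorem 2, which expresses the information about a node as a sum over words in the class labels. Theorem 3 applies the same formula to other notions of similarity between classes.

## Materials and methods

### The general formulation

Class $k\in\{1,\dots,K\}$ supplies $n_k$ independent observations from $N(0,\Sigma_k)$ on $\mathbb R^p$, and $\Theta_k=\Sigma_k^{-1}$. Class 1 is the target. Write $n=n_1$, $N=\sum_kn_k$ and $t_k=n_k/p$. Throughout, $K$ is fixed and

$$p\to\infty,\qquad \min_kn_k\to\infty,\qquad N\le p^{1-\gamma}\ \text{ for a fixed }\gamma>0. \tag{1}$$

The norm $\|\cdot\|$ is the Euclidean or operator norm. The *strength* of node $j$ in class $k$ is

$$d_{kj}=\sum_{i\ne j}(\Theta_k)_{ij}^2 .$$

This is the off-diagonal part of the weighted degree in [6]. Fix known constants $0<a<1$ and $0<d_0<d_1\le(a^{-1}-1)^2/4$, and known integers $s\ge1$ and $\rho\ge0$. The model $\mathcal M$ consists of all tuples with the following properties.

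- **(M1)** $aI\preceq\Sigma_k\preceq I$ for every $k$.
- **(M2)** $\Theta_k=Z_k+V_k+V_k^\top$, where the $Z_k$ are symmetric, $\operatorname{rank}(Z_k-Z_{k'})\le\rho$, and the columns of all $V_k$ vanish outside an unknown set $S$ of at most $s$ nodes.
- **(M3)** Every strength is either at most $d_0$ or at least $d_1$.

The hubs of class $k$ are $\mathcal H_k=\{j:d_{kj}\ge d_1\}$.

**Remark 1.** *The decomposition in (M2) is that of [1], but here the backgrounds $Z_k$ may be dense and may contain any number of common hubs. An unmeasured node changes a precision matrix by rank one [13], so $\rho$ allows for hidden class-specific hubs. Condition (M2) is equivalent to $\operatorname{rank}(\Theta_k-\Theta_{k'})_{S^c,S^c}\le\rho$ for all $k,k'$.*

If $\mu$ is the spectral measure of $\Sigma_k$ at the basis vector $e_j$, then $d_{kj}$ equals

$$d(\mu)=\int x^{-2}\,d\mu-\Big(\int x^{-1}\,d\mu\Big)^2 .$$

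The *separation order* $L$ is the least integer such that no two probability measures $\mu,\mu'$ on $[a,1]$ with $d(\mu)\le d_0$ and $d(\mu')\ge d_1$ share their first $L$ moments.

Polynomial approximation of $x^{-1}$ and $x^{-2}$ shows that $L$ is finite. A point mass can match any mean, so $L\ge2$. Also $L\to\infty$ as $d_1\downarrow d_0$. To see this, take a density bounded below with $d(\mu)=d_0$, and perturb it by a bounded function orthogonal to $x^{-1},1,x,\dots,x^\ell$ but not to $x^{-2}$.

### An algorithm for class-specific hubs

For a word $w=k_1\cdots k_\ell$ in the class labels, set

$$\Sigma_w=\Sigma_{k_1}\cdots\Sigma_{k_\ell},\qquad \mathcal I_w=p\,t_{k_1}\cdots t_{k_\ell}.$$

We use the same product notation for other matrix tuples. Let $\hat\Sigma_w=\hat S_1\cdots\hat S_\ell$, where $\hat S_i$ is the sample covariance of its own block of $\lfloor n_{k_i}/\ell\rfloor$ observations from class $k_i$. This is a split-sample version of the estimators in [11].

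**Lemma 1.** *Under (M1), for unit vectors $u,v$ and $0<\eta\le1$,*

$$\mathbb P\big(|u^\top(\hat\Sigma_w-\Sigma_w)v|>\eta\big)\le C\exp(-c\eta^2\mathcal I_w),$$

*where $C,c>0$ depend only on the length of $w$.*

The numbers $(\Sigma_1^\ell)_{jj}$, $\ell\le L$, decide whether $j$ is a hub. The next lemma lets us replace most factors $\Sigma_1$ by factors from another class.

Call a triple $(\Sigma,D,e)$, in any dimension, *admissible* if $aI\preceq\Sigma\preceq I$, $e$ is a unit vector, and $D$ is symmetric with $\|D\|\le1$ and rank at most $\rho$. Its strength is $d(\mu)$, where $\mu$ is the spectral measure of $\Sigma$ at $e$. The *signature* $\theta(\Sigma,D,e)$ of any triple is the array of coefficients of $x^i$ in

$$e^\top(\Sigma-D+xD)^\ell e,\qquad 1\le\ell\le L,\quad0\le i\le2\rho .$$

**Lemma 2.** *There is $\delta=\delta(a,d_0,d_1,\rho)>0$ such that two admissible triples, with strengths at most $d_0+\delta$ and at least $d_1-\delta$ respectively, have signatures at distance at least $\delta$ in the maximum norm.*

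The proofs are given in S1 Text. Fix a finite $\delta/4$-dense subset $\mathcal N$ of the signatures of admissible triples with strength at least $d_1-\delta$. This set does not depend on $p$.

For a node set $T$, let $\Gamma_{k,T}$ be the inverse of $(\Sigma_k)_{T,T}$, padded with zeros. Define the conditional covariances and their difference by

$$\Sigma_{k|T}=\Sigma_k-\Sigma_k\Gamma_{k,T}\Sigma_k,\qquad D_T=\Sigma_{1|T}-\Sigma_{2|T}.$$

Each quantity below is estimated by expanding it in entries of the matrices $\Sigma_w$ and substituting $\hat\Sigma_w$. The small constant $\epsilon$ is chosen in S4 Text.

**Step 1** Let class 2 be the largest auxiliary class. If $n_2<n$, split the target sample in half and use the halves as classes 1 and 2. In either case $n_1\asymp n$ and $n_2\asymp N$.

**Step 2** Start from $T_0=\emptyset$. For $i=0,\dots,s-1$, form $T_{i+1}$ by adding to $T_i$ every node $j$ whose estimated $\|D_{T_i}e_j\|^2$ exceeds $2\epsilon^2$. Put $T=T_s$.

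**Step 3** If $L\ge2\rho+2$, estimate $\theta(\Sigma_1,D_T,e_j)$ for each $j$. Otherwise estimate $\theta(\Sigma_1,0,e_j)$, using $(\Sigma_2\Sigma_1^{L-1})_{jj}$ in place of $(\Sigma_1^L)_{jj}$ when $j\notin T$.

**Step 4** Output the set $\hat{\mathcal H}_1$ of nodes whose estimated signature is within $\delta/2$ of $\mathcal N$.

For fixed model constants, the running time is polynomial in $p$.

## Results

### The sample size for class-specific hubs

**Theorem 1.** *Assume (1) and $K\ge2$. Let*

$$m=\min(L,2\rho+2),\qquad \mathcal I=\frac{n^mN^{L-m}}{p^{L-1}} .$$

*a) If $\mathcal I\not\to\infty$, no estimator recovers $\mathcal H_1$ with probability tending to one uniformly over $\mathcal M$. If $\mathcal I\to0$, every test of whether a prespecified node is a hub in all classes, or in all classes except the first, has worst-case error probabilities summing to at least $1-o(1)$.*

*b) There is a constant $C=C(a,d_0,d_1,s,\rho,K)$ such that the algorithm satisfies $\inf_{\mathcal M}\mathbb P(\hat{\mathcal H}_1=\mathcal H_1)\to1$ whenever*

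$$\mathcal I\to\infty,\qquad \mathcal I N/n\ge C\log p,\qquad n^2\ge Cp\log p. \tag{2}$$

*In particular, $\mathcal I\ge C\log p$ is always sufficient. If $L\ge3$ and $N\ge n\log p$, uniformly consistent recovery is possible if and only if $\mathcal I\to\infty$.*

The two parts are proved in S3 Text and S4 Text. The final assertions follow from them and from $n^2/p\ge\mathcal I\,(p/N)^{L-2}$. Taking each class in turn as the target gives all common and class-specific hubs.

**Remark 2.** *With the target sample alone, the same proofs give the index $n^L/p^{L-1}$. Joint analysis multiplies this index by $(N/n)^{L-m}$. Once $2\rho+2\ge L$, the auxiliary classes save at most a logarithmic factor, although the backgrounds differ only by a bounded rank.*

For example, when $L=6$ and $N=p^{0.9}$, the critical target sample sizes are as follows.

| Rank of the background difference | $m$ | Critical $n$ |
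|---|---|---|
| $\rho=0$ | 2 | $p^{0.7}$ |
| $\rho=1$ | 4 | $p^{0.8}$ |
| $\rho\ge2$ | 6 | $p^{5/6}$ |

### The information about one node

A *rooted system* is a tuple $A=(A_1,\dots,A_K)$ of $(r+1)\times(r+1)$ matrices

$$A_k=\begin{pmatrix}\alpha_k&\beta_k^\top\\ \beta_k&I_r+M_k\end{pmatrix},\qquad aI\preceq A_k\preceq I .$$

Its root is the first basis vector $e$. We embed the system in networks on the nodes $0,1,\dots,p$ by setting

$$\Sigma_k=\begin{pmatrix}\alpha_k&\beta_k^\top U^\top\\ U\beta_k&I_p+UM_kU^\top\end{pmatrix}, \tag{3}$$

where $U$ is a uniformly random $p\times r$ matrix with orthonormal columns, common to all classes. Using $p+1$ nodes in place of $p$ affects none of our asymptotic statements.

Let $\mathbb P_A$ be the law of all observations, averaged over $U$. Define

$$b_k=\alpha_k,\qquad b_{kvk'}=\beta_k^\top M_v\beta_{k'},$$

where the word $v$ may be empty. These are shifted Boolean cumulants [14]. With $\Pi=I-ee^\top$ we have

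$$b_{kvk'}=e^\top A_k\Pi(A_{v_1}-I)\Pi\cdots(A_{v_{|v|}}-I)\Pi A_{k'}e .$$

Expanding this product shows that

$$b_w\text{ is a universal polynomial in the numbers }e^\top A_ue,\ u\text{ a subsequence of }w. \tag{4}$$

**Theorem 2.** *Assume (1). For fixed rooted systems $A,A'$, let*

$$\sigma^2=\frac12\sum_{w=k_1\cdots k_\ell,\ \ell\ge1}\mathcal I_w\,\frac{(b_w-b_w')^2}{\alpha_{k_1}\alpha_{k_\ell}} .$$

*Then, with $\zeta$ standard normal,*

$$\operatorname{TV}(\mathbb P_A,\mathbb P_{A'})=\mathbb P(|\zeta|\le\sigma/2)+o(1).$$

The proof is given in S2 Text. In the cases we need, both mixtures can be far from the law with identity covariance, so a second moment bound relative to that law does not suffice.

### Other notions of similarity

Let $\mathcal F$ be a family of $K$-tuples, of all dimensions, satisfying (M1). Suppose that it contains the scalar tuple $(1,\dots,1)$ and is closed under direct sums and simultaneous orthogonal conjugation. One example is the family defined by $\|\Theta_k-\Theta_{k'}\|\le\eta$.

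Let $f$ be a symmetric noncommutative polynomial in the $\Sigma_k$ and $\Theta_k$. For example, the diagonal of $\Theta_1^2-\Theta_2^2$ compares weighted degrees between two classes.

**Theorem 3.** *Suppose that $n_k=p^{1-\gamma_k+o(1)}$ with $0<\gamma_k<1$, and that no word has weight $\gamma_{k_1}+\dots+\gamma_{k_\ell}$ equal to one. Let $\mathcal Q$ be the space of symmetric polynomials in the $\Sigma_k$ whose words all have weight below one, constants included. Then*

$$\lim_{p\to\infty}\ \inf_{\hat f}\ \sup_{\Sigma\in\mathcal F,\ \dim\Sigma=p}\mathbb E\max_j|\hat f_j-f(\Sigma)_{jj}|=\inf_{q\in\mathcal Q}\ \sup_{A\in\mathcal F}\|f(A)-q(A)\| .$$

The proof is given in S5 Text.

### Compositional data

Suppose that the Gaussian vectors are log abundances and that only their centered log-ratio transforms are observed, as in [1]. Hub strength is then not identifiable in general. For independent standard coordinates $x_j$, adding $tx_1/\sqrt p$ to every coordinate preserves the composition and raises the strength of node 1 from $0$ to $t^2+o(1)$. A bound on row sums removes this ambiguity.

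**Corollary 1.** *Let $\kappa_p\to\infty$ with $\kappa_p=o(\sqrt p)$. Restrict $\mathcal M$ to tuples with $\max_k\|\Theta_k\mathbf 1\|_\infty\le\kappa_p$. Then Theorem 1 holds for centered log-ratio data, with the algorithm applied after an independent $N(0,\mathbf 1\mathbf 1^\top/p)$ vector is added to each observation.*

The proof is given in S6 Text.

## Discussion

Theorem 1 shows when the premise of joint hub detection holds for dense networks. If $L>2\rho+2$ and the auxiliary classes are large enough, they reduce the required target sample size by a power of $p$, even though their own covariance cannot be estimated consistently. A bounded number of hidden class-specific hubs can remove that gain.

The results have several limits. A logarithmic gap remains when $L=2$ or $N<n\log p$. The constants of the algorithm come from a compactness argument, and we make no claim about its performance at practical sample sizes. The hard instances have backgrounds equal to the identity plus a dense low-rank matrix, so the lower bound does not apply to backgrounds known to be sparse. Growing $K$, $s$ or $\rho$, and sequencing noise in count data, are not covered.

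## Supporting information

### S1 Text. The proofs of Lemmas 1 and 2

*Lemma 1.* Let $\hat S=X^\top X/n'$ be the sample covariance of $n'\le p$ Gaussian observations with covariance $\Sigma\preceq I$. Fix unit vectors $u,v$. Since $\|\hat Sv\|\le\|X\|\|Xv\|/n'$, Gaussian norm bounds and Bernstein's inequality give

$$\mathbb P\big(\|\hat Sv\|>C\sqrt{p/n'}\big)\le Ce^{-cn'},\qquad \mathbb P\big(|u^\top(\hat S-\Sigma)v|>x\big)\le2e^{-cn'x^2}\quad(0<x\le1).$$

Now write

$$\hat\Sigma_w-\Sigma_w=\sum_{i=1}^\ell\Sigma_{k_1}\cdots\Sigma_{k_{i-1}}(\hat S_i-\Sigma_{k_i})\hat S_{i+1}\cdots\hat S_\ell .$$

In the $i$th term, condition successively from the right. Apply the first bound to $\hat S_\ell,\dots,\hat S_{i+1}$. Apply the second to $\hat S_i$ with $x=c'\eta\prod_{h>i}t_{k_h}^{1/2}$. For small $c'$ the term contributes at most $\eta/\ell$. The failure probabilities have the stated form because $n_{k_i}\prod_{h>i}t_{k_h}\ge\mathcal I_w$ and $n_{k_h}\ge\mathcal I_w$. ∎

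*Lemma 2.* The argument is the uniqueness of Padé approximants. Work with polynomials in $x$ over $\mathbb R[z]/(z^{L+1})$. For an admissible triple, put

$$f(z,x)=\sum_{\ell=0}^Lz^\ell e^\top(\Sigma-D+xD)^\ell e .$$

Write $D=U_1U_2^\top$, where both factors have $\rho$ columns and norm at most one. Let $R=(I-z(\Sigma-D))^{-1}$. The Woodbury identity gives

$$f=e^\top Re+zx\,e^\top RU_1(I_\rho-zxU_2^\top RU_1)^{-1}U_2^\top Re .$$

Set $q=\det(I_\rho-zxU_2^\top RU_1)$. Both $q$ and $qf$ have degree at most $\rho$ in $x$. Also $q\equiv1$ modulo $z$, so $q$ is a unit. All coefficients of $f$ and $q$ are bounded independently of the dimension.

Suppose that the lemma fails for a sequence $\delta\to0$. Pass to a subsequence along which the coefficients and the spectral measures converge. The limits $(f,q,\mu)$ and $(f',q',\mu')$ retain the properties above. They satisfy $d(\mu)\le d_0$ and $d(\mu')\ge d_1$, and $x^{2\rho+1}$ divides $f-f'$.

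The polynomial $qq'(f-f')=q'(qf)-q(q'f')$ has degree at most $2\rho$ in $x$, so it vanishes. Hence $f=f'$. Setting $x=1$ shows that $\mu$ and $\mu'$ share their first $L$ moments, contrary to the definition of $L$. ∎

### S2 Text. The proof of Theorem 2

We have $|b_w|\le1$ and $\sum_{|w|=\ell}\mathcal I_w=p(N/p)^\ell$. Words longer than $\ell_0=\lceil2/\gamma\rceil+2$ therefore contribute $o(1)$ to $\sigma^2$. By passing to subsequences, assume that $\sigma$ converges in $[0,\infty]$.

If $\sigma\to\infty$, then along a further subsequence some fixed word has $b_w\ne b_w'$ and $\mathcal I_w\to\infty$. By (4), some subsequence $u$ of $w$ has $e^\top A_ue\ne e^\top A_u'e$. Since $\mathcal I_u\ge\mathcal I_w$ and $(\Sigma_u)_{00}=e^\top A_ue$, Lemma 1 gives a consistent test.

Assume from now on that $\sigma$ has a finite limit. The one-letter words then force $\alpha_k=\alpha_k'$.

**Step 1: reduction to a Gram matrix.** Let $y\in\mathbb R^N$ contain the observations at node 0 and $X\in\mathbb R^{N\times p}$ the remaining observations. Both mixtures are invariant under right multiplication of $X$ by orthogonal matrices. Hence $(y,G)$ is sufficient, where $G=XX^\top$.

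Let $U'$ be an independent copy of $U$, and put $O=U^\top U'$. The chi-square divergence between the law of $X$ and that of a standard Gaussian matrix satisfies

$$1+\chi^2=\mathbb E\prod_k\det(I-M_kOM_kO^\top)^{-n_k/2}\le\mathbb E\exp\frac{N\|O\|_F^2}{2a}\le\Big(1-\frac{r^2N}{ap}\Big)^{-1/2}\to1 .$$

For the first inequality, the eigenvalues of $M_kOM_kO^\top$ lie in $[0,1-a]$ and sum to at most $\|O\|_F^2$. For the second, apply Hölder's inequality to the $r^2$ entries of $O$. Each entry is a coordinate of a uniform unit vector, so its even moments are at most those of $N(0,1/p)$.

Thus the law of $G$ is within $o(1)$ of the Wishart law $W_N(p,I)$ in total variation. Put $g=G/p$ and $\tau=p^{-\gamma/3}$. Under the Wishart law $\|g-I\|=O_P(\sqrt{N/p})$. The event $\mathcal G=\{\|g-I\|\le\tau\}$ therefore has probability tending to one under all these laws.

**Step 2: the conditional law of $y$ is nearly Gaussian.** Let $H=XU$ and $F=(y,H)$. The rows of $F$ are independent, with covariance $A_k$ in class $k$. Moreover $G=HH^\top+W$, where $W\sim W_N(p-r,I)$ is independent of $F$.

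Let $P_k$ be the coordinate projection of $\mathbb R^N$ onto class $k$. Set $\mathbf A=\sum_kP_k\otimes A_k$ and $\nu=p-r-N-1$. The Wishart density shows that $F$ given $G$ has density

$$\pi(F)\propto\exp\big(-\tfrac12\langle F,\mathbf A^{-1}F\rangle+\tfrac12\|H\|_F^2\big)\det(I-H^\top G^{-1}H)^{\nu/2}$$

on the set $H^\top G^{-1}H\prec I$. Define

$$\bar M=\sum_kt_kM_k,\qquad R=I+\bar M,\qquad \Lambda=g^{-1}\otimes R-I .$$

We compare $\pi$ with the Gaussian density

$$\pi_0(F)\propto\exp\big(-\tfrac12\langle F,\mathbf A^{-1}F\rangle-\tfrac12\langle H,\Lambda H\rangle\big).$$

On $\mathcal G$ we have $\|\Lambda\|=o(1)$, so the precision matrix of $\pi_0$ is at least $I/2$. The Gaussian logarithmic Sobolev inequality [17] then states that

$$\operatorname{KL}(\pi\,\|\,\pi_0)\le\mathbb E_\pi\|\nabla\log(\pi/\pi_0)\|_F^2 .$$

It applies because, for $\nu>4$, the function $\sqrt{\pi/\pi_0}$ is a compactly supported $C^1$ function of $H$ alone.

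Since $(I-H^\top G^{-1}H)^{-1}=I+H^\top W^{-1}H$, the gradient equals $G^{-1}H\Xi$, where

$$\begin{aligned}\Xi&=pR-\nu(I+H^\top W^{-1}H)\\&=(r+1)I+(\mathbb EH^\top H-H^\top H)+(H^\top H-\nu H^\top W^{-1}H).\end{aligned}$$

By [18, Theorem 3.2.11], the law of $(H^\top W^{-1}H)^{-1}$ given $H$ is $W_r(p-N,(H^\top H)^{-1})$. The last term of $\Xi$ is therefore $(H^\top H)^{1/2}(I-\nu\tilde W^{-1})(H^\top H)^{1/2}$, with $\tilde W\sim W_r(p-N,I)$ independent of $H$.

The three terms of $\Xi$ have $L^4$ norms $O(1)$, $O(\sqrt N)$ and $O(N/\sqrt p)$. The $L^4$ norm of $\|H\|_F$ is $O(\sqrt N)$, and $\|G^{-1}\|\le2/p$ on $\mathcal G$. Consequently

$$\mathbb E\big[1_{\mathcal G}\operatorname{KL}(\pi\,\|\,\pi_0)\big]=O(N^2/p^2).$$

By Pinsker's inequality and Step 1, we may replace the law of $(y,G)$, at a cost of $o(1)$ in total variation, by

$$G\sim W_N(p,I),\qquad y\mid G\sim N(0,C_A)\ \text{ on }\mathcal G, \tag{5}$$

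where $C_A$ is the covariance of $y$ under $\pi_0$.

**Step 3: expansion of $C_A$ in words.** Put

$$\boldsymbol\alpha=\sum_k\alpha_kP_k,\qquad\boldsymbol\beta=\sum_kP_k\otimes\beta_k,\qquad\mathbf M=\sum_kP_k\otimes M_k .$$

Write $g$, $R$ and $\bar M$ also for $g\otimes I$, $I\otimes R$ and $I\otimes\bar M$. Then $-\Lambda=(g-R)g^{-1}$, and the Woodbury identity gives $C_A=\boldsymbol\alpha+\boldsymbol\beta^\top\Omega\boldsymbol\beta$, where

$$\Omega=-\Lambda\big(I+(I+\mathbf M)\Lambda\big)^{-1}=(g-R)\big(R-\mathbf M(g-R)\big)^{-1}. \tag{6}$$

Under (5) we can write $g=\xi\xi^\top$, where $\xi$ is $N\times p$ with independent $N(0,1/p)$ entries. Define matrices indexed by words through $\Upsilon_\emptyset=\xi$, $\Phi_\emptyset=g-I$ and

$$\Upsilon_{vk}=\Phi_vP_k\xi-t_k\Upsilon_v,\qquad\Phi_{vk}=\Upsilon_{vk}\xi^\top-\Phi_vP_k . \tag{7}$$

They do not depend on $A$. They satisfy

$$\Phi_{vk}=\Phi_vP_k(g-I)-t_k\Upsilon_v\xi^\top . \tag{8}$$

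On $\mathcal G$ we have $\|\Phi_v\|\le(3\tau)^{|v|+1}$ by induction. Indeed, (7) gives $\|\Upsilon_v\xi^\top\|\le(3\tau)^{|v|+1}+(3\tau)^{|v|}$, and (8) with $t_k\le\tau^2$ completes the step.

For large $p$, the series $\Omega_1=\sum_v\Phi_v\otimes M_v$ and $\Omega_2=\sum_v\Upsilon_v\xi^\top\otimes M_v$ therefore converge. Summing (7) and (8) gives

$$\Omega_2=I+\Omega_1+\Omega_1\mathbf M,\qquad\Omega_1=(g-I)+\Omega_1\mathbf M(g-I)-\Omega_2\bar M .$$

Eliminating $\Omega_2$ yields $\Omega_1(R-\mathbf M(g-R))=g-R$. By (6), $\Omega_1=\Omega$. This identity is of Ihara–Bass type; compare [19]. We conclude that on $\mathcal G$,

$$C_A=\boldsymbol\alpha+\sum_{|w|\ge2}b_w\Psi_w,\qquad\Psi_{kvk'}=P_k\Phi_vP_{k'} . \tag{9}$$

**Step 4: the matrices $\Psi_w$ are nearly orthogonal.** We claim that for fixed words of length at least two,

$$\mathbb E\operatorname{tr}(\Psi_w\Psi_{w'}^\top)=\mathcal I_w1\{w=w'\}+O(N/p). \tag{10}$$

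The proof uses the path space model of free probability [20]. Related Wishart polynomials appear in [21].

Consider the star graph with center $0$ and leaves $1,\dots,K$. Set $t_0=1$, $\xi_{k0}=P_k\xi$ and $\xi_{0k}=\xi_{k0}^\top$. For a closed walk $u_0,\dots,u_{2h}$ starting at a leaf, expand $\mathbb E\operatorname{tr}(\xi_{u_0u_1}\cdots\xi_{u_{2h-1}u_{2h}})$ by Wick's formula.

A pairing with a nonzero contribution leaves $f\le h+1$ free indices. It contributes $p^{f-h}$ times the product of their weights $t_u$. At least one free index is a sample index, so pairings with $f\le h$ contribute $O(N/p)$. Equality $f=h+1$ holds exactly when the graph of identified indices is a tree. These are the noncrossing pairings that match each step with a reversed step.

Now take a Hilbert space with an orthogonal basis $[\omega]$ indexed by walks $\omega=(u_0,\dots,u_i)$, with $\|[\omega]\|^2=t_{u_0}\cdots t_{u_i}$. Let $\omega^-$ denote $\omega$ without its last vertex. For each directed edge define an operator acting on the right by

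$$[\omega]\,\mathsf s_{u_iu}=[\omega u]+1\{i\ge1,\ u=u_{i-1}\}\,t_{u_i}[\omega^-], \tag{11}$$

and let $\mathsf s_{u'u}$ annihilate walks that do not end at $u'$. The choice of norms gives $\mathsf s_{uu'}^*=\mathsf s_{u'u}$.

Sequences of extensions and deletions that lead from $[u_0]$ back to $[u_0]$ correspond to the noncrossing pairings above, with the same weights. Hence the expected trace equals

$$p\,\big\langle[u_0]\,\mathsf s_{u_0u_1}\cdots\mathsf s_{u_{2h-1}u_{2h}},[u_0]\big\rangle+O(N/p).$$

This also holds for the walk of length zero, whose matrix is $P_{u_0}$.

Each $\Psi_w$ is a polynomial in the blocks $\xi_{uu'}$ with bounded coefficients. At every step, recursion (7) subtracts exactly the deletion term of (11). Substituting $\mathsf s$ for $\xi$ therefore gives

$$[k_1]\,\Psi_{k_1\cdots k_\ell}(\mathsf s)=[k_1,0,k_2,0,\dots,0,k_\ell].$$

These vectors are orthogonal and have squared norms $\mathcal I_w/p$. This proves (10).

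**Step 5: the likelihood ratio.** Let $\Delta=\boldsymbol\alpha^{-1/2}(C_A-C_{A'})\boldsymbol\alpha^{-1/2}$. On $\mathcal G$, the words longer than $\ell_0$ in (9) contribute $O(\sqrt N\,\tau^{\ell_0})=o(1)$ to $\Delta$ in Frobenius norm.

The remaining part $\Delta_0$ is a polynomial of bounded degree in the blocks of $\xi$. By (10), $\mathbb E\|\Delta_0\|_F^2=2\sigma^2+o(1)$. The gradient of $\|\Delta_0\|_F$ with respect to $\xi$ has norm at most $C(1+\|\xi\|)^{2\ell_0}$. The Gaussian Poincaré inequality thus gives $\operatorname{Var}\|\Delta_0\|_F=O(1/p)$. Hence $\|\Delta\|_F^2=2\sigma^2+o_P(1)$.

On $\mathcal G$, both $C_A$ and $C_{A'}$ equal $\boldsymbol\alpha+O(\tau)$ in operator norm. The eigenvalues $\lambda_i$ of $C_{A'}^{-1/2}(C_A-C_{A'})C_{A'}^{-1/2}$ therefore satisfy

$$\max_i|\lambda_i|=O(\tau),\qquad\sum_i\lambda_i^2=2\sigma^2+o_P(1).$$

Given $G$, the log likelihood ratio under $N(0,C_A)$ has the law of

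$$\mathcal L=\tfrac12\sum_i\big(\lambda_i\zeta_i^2-\log(1+\lambda_i)\big),$$

with independent standard normal $\zeta_i$. By Lyapunov's theorem it is asymptotically $N(\sigma^2/2,\sigma^2)$. The total variation distance is $\mathbb E(1-e^{-\mathcal L})_+=\mathbb P(|\zeta|\le\sigma/2)+o(1)$. ∎

### S3 Text. The proof of Theorem 1a

By the definition of $L$, there are measures $\mu,\mu'$ on $[a,1]$ that share their first $L-1$ moments and satisfy $d(\mu)\le d_0$ and $d(\mu')\ge d_1$. By Carathéodory's theorem we may take them finitely supported. Realize $\mu$ as the spectral measure, at the first basis vector, of a matrix

$$J=\begin{pmatrix}\alpha&\beta^\top\\ \beta&I+M\end{pmatrix},\qquad aI\preceq J\preceq I .$$

Put $Y=\beta\beta^\top/\alpha-M$. The Schur complement $I-Y$ is the inverse of a principal block of $J^{-1}$, so $0\preceq Y\preceq(1-a)I$. Define

$$Q=[\beta,M\beta,\dots,M^{\rho-1}\beta],\qquad Y^\circ=Y-YQ(Q^\top YQ)^+Q^\top Y,$$

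where $+$ denotes the pseudoinverse, and $Y^\circ=Y$ if $\rho=0$. Equivalently, $Y^\circ=Y^{1/2}(I-P)Y^{1/2}$, where $P$ projects onto the range of $Y^{1/2}Q$. Hence

$$0\preceq Y^\circ\preceq Y,\qquad\operatorname{rank}(Y-Y^\circ)\le\rho,\qquad Y^\circ Q=0. \tag{12}$$

Fix also a matrix $J_*$ of the same form whose root has strength at least $d_1$. Let $B_*$ be its Schur complement. Define a rooted system $A$ on a root and two further blocks of coordinates.

- $A_1$ is the direct sum of $J$, on the root and the first block, and $B_*$, on the second block.
- For $k\ge2$, $A_k$ is the direct sum of $J_*$, on the root and the second block, and $I-Y^\circ$, on the first block.

Construct $A'$ from $\mu'$ in the same way, with the same $J_*$.

**Membership in the model.** The embeddings (3) satisfy (M1). The nonroot block of $A_1^{-1}$ is $(I-Y)^{-1}\oplus B_*^{-1}$, and that of $A_k^{-1}$ for $k\ge2$ is $(I-Y^\circ)^{-1}\oplus B_*^{-1}$. By (12), condition (M2) holds with $S=\{0\}$.

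A nonroot node $j$ has strength at most $a^{-2}\|U^\top e_j\|^2$. The maximum of this bound over $j$ tends to zero in probability, so (M3) holds with probability tending to one. The root is a hub in every class under $A'$, and in every class except the first under $A$.

**The words that distinguish the systems.** We claim that

$$b_w\ne b_w'\ \Longrightarrow\ |w|\ge L\text{ and }w\text{ contains at least }m\text{ ones}. \tag{13}$$

One-letter words agree because $L\ge2$. For longer words, $b_w$ is zero or depends only on $J_*$ unless both end letters are 1. So let $w=1v1$. Then $b_w=\beta^\top M_v\beta$, where the letter 1 stands for $M$ and every other letter stands for $-Y^\circ$.

Suppose that $v$ contains a letter other than 1. Since $Y^\circ Q=0$, both coefficients vanish unless at least $\rho$ ones precede the first such letter and at least $\rho$ ones follow the last. Two cases remain: either $w$ consists of ones, or it has this form and contains at least $2\rho+2$ ones.

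In both cases $b_w$ is a function of $\alpha$ and the numbers $c_i=\beta^\top M^i\beta$ with $i\le|v|$. To verify this, apply the letters of $v$ to $\beta$ from the right. We show inductively that after $i$ steps the vector is $f(M)\beta$, where $\deg f\le i$ and the coefficients of $f$ are functions of those numbers.

Multiplication by $M$ or by $Y$ preserves this form. A factor $Y^\circ$ is applied only when $\rho\le i\le|v|-\rho-1$. It involves three further quantities:

- the columns of $YQ$, which have degree at most $\rho$;
- the matrix $Q^\top YQ$, which uses $c_h$ only for $h\le2\rho-1$;
- the vector $Q^\top Yf(M)\beta$, which uses $c_h$ only for $h\le\rho+i$.

All these indices are at most $|v|$, which completes the induction. The final product with $\beta^\top$ also uses only $c_0,\dots,c_{|v|}$.

By (4), applied to the single matrix $J$, these numbers depend only on the first $|v|+2=|w|$ moments of $\mu$. Thus $b_w=b_w'$ if $|w|\le L-1$. This proves (13).

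Each word in (13) has $\mathcal I_w\le\mathcal I\,(N/p)^{|w|-L}$. Summing over words gives $\sigma^2=O(\mathcal I)$. By Theorem 2, the two worst-case error probabilities of any test sum to at least $\mathbb P(|\zeta|>C\sqrt{\mathcal I})-o(1)$. Both assertions of part a follow. ∎

### S4 Text. The proof of Theorem 1b

On the coordinates outside $T$, the matrix $\Sigma_{k|T}$ is the inverse of $(\Theta_k)_{T^c,T^c}$. Elsewhere it is zero. Therefore

$$D_T=\Sigma_{1|T}(\Theta_2-\Theta_1)\Sigma_{2|T},\qquad D_T=\Sigma_{1|T}\Theta_1D_{T'}\Theta_2\Sigma_{2|T}\quad(T'\subseteq T). \tag{14}$$

We have $\|D_T\|\le1$ and $\operatorname{rank}D_T\le2s+\rho$. If $T\supseteq S$, the rank is at most $\rho$.

**A deterministic set of candidates.** For any $T$, at most $(2s+\rho)/\epsilon^2$ nodes satisfy $\|D_Te_j\|>\epsilon$. Consider all sets obtainable from $\emptyset$ in $s$ rounds, where each round adds some of the nodes that satisfy this inequality for the current set. Their union $T^*$ is deterministic, and its size is bounded in terms of $s,\rho,\epsilon$.

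**The accuracy event.** For a small constant $\eta$, let $\mathcal E$ be the event that $\hat\Sigma_w$ is within $\eta$ of $\Sigma_w$ on the following entries:

1. all entries, if $|w|\le2$;
2. all entries, if $|w|\le L$ and $w$ contains at most $m-1$ ones;
3. the entries in $T^*\times T^*$, if $|w|\le L$ and $w$ contains $m$ ones.

In these three cases, $\mathcal I_w$ is at least a constant multiple of $n^2/p$, $\mathcal IN/n$ and $\mathcal I$, respectively. The third case involves boundedly many entries. By Lemma 1 and (2), $\mathbb P(\mathcal E)\to1$ uniformly, provided that $C$ is large in terms of $\eta$. We work on $\mathcal E$.

**Screening.** For $T\subseteq T^*$, expand $\|D_Te_j\|^2=e_j^\top D_T^2e_j$ and cut each product at the factors $\Gamma_{k,T}$. The result is a polynomial in boundedly many entries of the $\Gamma_{k,T}$ and of the $\Sigma_w$ with $|w|\le2$. The inverted blocks are at least $aI$. For small $\eta$, the estimation error is therefore at most $\epsilon^2$.

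By induction on the rounds, every node added in round $i$ has $\|D_{T_i}e_j\|>\epsilon$, so $T\subseteq T^*$. Every node not added has $\|D_{T_i}e_j\|\le2\epsilon$.

If each round adds a new node of $S$, then $T\supseteq S$ and $\operatorname{rank}D_T\le\rho$. Otherwise some round $i$ adds no node of $S'=S\setminus T_i$. Let $B_k$ consist of the columns of $\Sigma_{k|T_i}$ indexed by $S'$, and let $\tilde B_k$ consist of the rows of $B_k$ indexed by $S'$. Then

$$\|B_1-B_2\|\le2\sqrt s\,\epsilon,\qquad\|B_k\|\le1,\qquad\tilde B_k\succeq aI .$$

Since $\Sigma_{k|T_i\cup S}=\Sigma_{k|T_i}-B_k\tilde B_k^{-1}B_k^\top$, it follows that

$$\|D_{T_i}-D_{T_i\cup S}\|\le6\sqrt s\,a^{-2}\epsilon .$$

By the second identity in (14), $D_T$ is within $6\sqrt s\,a^{-4}\epsilon$ of a matrix of rank at most $\rho$. In either case, spectral truncation gives a symmetric matrix $D$ with

$$\operatorname{rank}D\le\rho,\qquad\|D\|\le1,\qquad\|D_T-D\|\le6\sqrt s\,a^{-4}\epsilon . \tag{15}$$

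**Signatures.** Suppose that $L\ge2\rho+2$, so $m=2\rho+2$. We have

$$\Sigma_1-D_T+xD_T=x\Sigma_1+(1-x)\big(\Sigma_2+\Sigma_1\Gamma_{1,T}\Sigma_1-\Sigma_2\Gamma_{2,T}\Sigma_2\big).$$

Raise this matrix to a power $\ell\le L$. A product that contributes to the coefficient of $x^i$, with $i\le2\rho$, uses the term $x\Sigma_1$ at most $2\rho$ times. Cut the product at all factors $\Gamma_{k,T}$. Each piece is a word of length at most $L$.

A piece between two cuts contains at most $2\rho+2=m$ ones, and only its entries in $T\times T$ are used. Every other piece contains at most $m-1$ ones. The event $\mathcal E$ therefore controls all the entries needed.

By (15), the estimated signature is within $C_1\epsilon+C_2(\epsilon)\eta$ of the admissible signature $\theta(\Sigma_1,D,e_j)$, for all $j$. The constant $C_1$ does not depend on $\epsilon$.

If $L<2\rho+2$, then $m=L$. All moments used in Step 3 are controlled by $\mathcal E$. For $j\notin T$, the first screening round gives $\|(\Sigma_1-\Sigma_2)e_j\|\le2\epsilon$. The substitution in Step 3 thus changes the last moment by at most $2\epsilon$. The same error bound holds with $D=0$.

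Choose $\epsilon$, and then $\eta$, so that the error is below $\delta/4$. Finally choose $C$. By Lemma 2, Step 4 accepts every node of strength at least $d_1-\delta$ and rejects every node of strength at most $d_0+\delta$. ∎

This last conclusion uses only (M1) and (M2). It remains valid if the data come from covariances that satisfy (M1) and are within $o(1)$ of the $\Sigma_k$ in operator norm, because $\mathbb P(\mathcal E)$ still tends to one.

### S5 Text. The proof of Theorem 3

Call the right-hand side $E$. Fix $q\in\mathcal Q$. Estimate each of its words by $\hat\Sigma_w$, and truncate the resulting diagonal entries to a fixed interval containing all values of $f(\Sigma)_{jj}$. Every nonempty word of $q$ has $\mathcal I_w\ge p^c$ for some $c>0$ and large $p$. By Lemma 1, the risk is at most $\sup_{\mathcal F}\|f-q\|+o(1)$.

For the lower bound we use the duality between approximation and moment matching, as in [15]. Let $0<E'<E$. Regard $e^\top q(A)e$ as a function of the pair $(A,e)$, where $A\in\mathcal F$ and $e$ is a unit vector. These functions form a finite-dimensional space, whose uniform distance from $e^\top f(A)e$ is $E$.

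The distance already exceeds $E'$ on some finite set of pairs. To see this, first take a finite set on which restriction is injective. The functions within $E'$ of $e^\top f(A)e$ on that set form a compact set, and the finite intersection property applies.

Linear programming duality now gives pairs $(A^i,e^i)$ and weights $\lambda_i$ such that

$$\sum_i|\lambda_i|=1,\qquad\sum_i\lambda_i\,e^{i\top}q(A^i)e^i=0\ \ (q\in\mathcal Q),\qquad\sum_i\lambda_i\,e^{i\top}f(A^i)e^i>E' .$$

Constants belong to $\mathcal Q$, so the positive and negative weights each have total mass $1/2$. Form the direct sum of the tuples with positive weights, with root $\bigoplus_i\sqrt{2|\lambda_i|}\,e^i$. Do the same for the negative weights.

After a change of basis these are two rooted systems. Their values of $e^\top f(A)e$ differ by more than $2E'$. Their moments $e^\top A_we=\frac12e^\top(A_w+A_w^\top)e$ agree for all words of weight below one. By (4), their coefficients $b_w$ agree for those words too.

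All other words have $\mathcal I_w\to0$, and long words are negligible as in S2 Text. Thus $\sigma\to0$. The embeddings (3) belong to $\mathcal F$. By Theorem 2, the minimax risk is at least $E'(1-o(1))$. ∎

### S6 Text. The proof of Corollary 1

For the embeddings in S3 Text, $\|U^\top\mathbf 1\|=O_P(1)$, and hence $\|\Theta_k\mathbf 1\|_\infty=O_P(1)$. They satisfy the row sum condition with probability tending to one. Compositions are functions of the full data, so part a carries over.

For a unit vector $v$, define

$$\Sigma^v=(I-vv^\top)\Sigma(I-vv^\top)+vv^\top .$$

This operation preserves (M1). Block inversion gives

$$(\Sigma^v)^{-1}=\Theta-\frac{\Theta vv^\top\Theta}{v^\top\Theta v}+vv^\top ; \tag{16}$$

compare the compositional precision matrix of [16]. After the noise is added, the data have covariances $\Sigma_k^u$, where $u=\mathbf 1/\sqrt p$.

Let $v$ be the normalized indicator of $S^c$. Then $\|u-v\|=O(p^{-1/2})$, so $\|\Sigma_k^u-\Sigma_k^v\|=o(1)$. Because $v$ is supported on $S^c$, formula (16) shows that the $S^c$ block of $(\Sigma_k^v)^{-1}$ is the inverse of $(\Sigma_{k|S})^v$ on those coordinates. Inversion preserves the rank of a difference, and the operation $\Sigma\mapsto\Sigma^v$ does not increase it. Thus the tuple $(\Sigma_k^v)$ satisfies (M2).

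Finally, (16) gives

$$\max_j\big\|\big((\Sigma_k^v)^{-1}-\Theta_k\big)e_j\big\|\le a^{-1}\|\Theta_kv\|_\infty+\|v\|_\infty=o(1).$$

Every strength therefore changes by $o(1)$. The last paragraph of S4 Text now gives part b. ∎
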